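# Near-Minimax Regret for Iterative Stochastic Policy Optimization by Certificate Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a learner that always executes the policy with the lowest upper confidence bound on expected cost can learn at the optimal rate. We show that it can, when the bound contains the Rényi divergence to the previous policy and is suitably tuned for a known number $T$ of rollouts. Tasks are i.i.d. and costs lie in $[0,1]$. The only coverage assumption is that the comparison policy has density at most $C$ times that of the initial policy. With $O(\log^2T)$ updates and no optimism or forced exploration, the certified costs have regret $\tilde O(\sqrt{C\Lambda T})$, which is minimax optimal up to logarithmic factors.

We prove this for two certificates. The first assumes a regression estimator with squared error $\Lambda/M$ from $M$ rollouts, and its minimizer has a closed form. The second is a PAC-Bayesian importance sampling bound that needs no model of the system. For it, $\Lambda$ is the description length of the comparison policy in any countable library, the minimization runs over an enlarged class, and we do not claim computational efficiency. The first method also attains a near-optimal worst-case trade-off between regret and the harm that updates do to individual tasks.

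## 1 Introduction

We study black-box decision problems of the form

$$\min_\pi\ \mathcal J(\pi),\qquad \mathcal J(\pi)\triangleq \mathbb E_{x}\,\mathbb E_{\xi\sim\pi(\cdot|x)}\,\mathbb E_{\tau\sim p(\cdot|x,\xi)}[J(\tau)], \tag{1}$$

where $x$ is a randomly drawn task, $\xi$ is a decision, $\tau$ is the response of an unknown system, and $J(\tau)\in[0,1]$. Kobilarov [1] showed how to certify a new policy $\pi$ from rollouts of earlier ones. For one earlier policy $q$, $M$ rollouts and costs in $[0,b]$, his bound for a fixed $\pi$ and $\epsilon>0$ has the form

$$\mathcal J(\pi)\le\widehat{\mathcal J}_\epsilon(\pi)+\frac{\epsilon b^2}{2}e^{D_2(\pi\|q)}+\frac{\log(1/\delta)}{\epsilon M}, \tag{2}$$

where $\widehat{\mathcal J}_\epsilon$ is a truncated importance sampling estimate and $D_2$ is the Rényi divergence. He proposed executing, at each iteration, the policy that minimizes such a bound, possibly in PAC-Bayesian form, and left this to future work. Methods of this kind are used in robotics and reinforcement learning [2, 3, 4, 5].

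There is good reason to doubt that they find the best policy. An upper bound on cost penalizes the decisions about which little is known, and a decision that is no longer executed stays unknown. Myopic learners that act on pessimistic estimates of individual decisions can indeed incur linear regret [6].

We prove that certificate minimization can nevertheless be optimal up to logarithmic factors. Let the comparison policy satisfy $\pi^*\le C\pi_0$, where $\pi_0$ is the initial policy.

- Given a regression estimator of complexity $\Lambda$, minimizing a Rényi certificate over *all* policies has regret $\tilde O(\sqrt{C\Lambda T})$ (Proposition 1).
- With no model at all, minimizing a PAC-Bayesian version of (2) over a suitable enlargement of a policy library has the same regret against a library member of description length $\Lambda$ (Proposition 2). This version overstates $b$ by a logarithmic factor, and its candidates have likelihood ratios at most three.
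- In the worst case, no algorithm with the regret of the first method does substantially less harm to individual tasks (Proposition 3).
- Making each certificate as tight as possible, or omitting the enlargement, can give regret of order $T^{2/3}$ (Propositions 4 and 5).

The upper bounds hold for the reported certificates as well as for the true costs. They require $T$ to be known and one parameter to be tuned to $C\Lambda$.

**Approach.** The Rényi term is strictly convex in the policy, so its minimizer hedges among decisions that it cannot yet tell apart. This does not keep $\pi^*$ covered, because parts of $\pi^*$ can be discarded for good. We therefore let the comparison policy change, replacing each discarded part by the learner's own policy. Optimality of the certificate shows that the replacement costs almost nothing. The same construction with a higher threshold halves the comparison policy's likelihood ratio at each step, until it can be compared with the learner directly.

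**Pessimism and exploration.** The closest work analyzes repeated pessimistic learning under assumptions on the iterates. Zenati et al. [7] assume that the variance of the importance weights is controlled by the excess risk. Haddouche and Sakhi [8] assume that every executed policy gives the optimal action a probability bounded away from zero. Jin et al. [9] obtain rates for adaptively collected data from a lower bound on the same probabilities. We assume nothing about the coverage of the iterates. Other analyses of sample reuse give stationary points [10], and implicit exploration by gradient methods is studied for finite problems in [11, 12].

The rate itself is attained by algorithms designed to explore, both for finitely many decisions [13, 14, 15] and under a likelihood ratio bound [16, 17]. What is new is that minimizing an upper confidence bound attains it. Quadratic penalties, and the closed form in §4.2, are known from one-shot learning [18, 19]. Our modified comparison policies are related to the truncated policies of [20], and the operations in §4.3 to conservative policy iteration [21]. Lemma 2 adapts the generalization argument for the exponential mechanism [22, 23].

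## 2 Iterative Certificate Minimization

A policy is a conditional density $\pi(\xi|x)$ with respect to a fixed measure, and all integrals are over $\xi$ for a given task. Let $f(x,\xi)=\mathbb E[J(\tau)\mid x,\xi]$ and $\mathcal J(\pi|x)=\int\pi f$. A rollout draws a fresh task and returns $z=(x,\xi,J)$. Given the current policy $q$, define for a candidate $\pi\ll q$

$$r=\frac{\pi}{q},\qquad v(x)=\int\frac{\pi^2}{q}=e^{D_2(\pi(\cdot|x)\|q(\cdot|x))}\ge1 .$$

Other candidates have $v=\infty$. The algorithms in this paper share the following loop.

> Certificate-Minimizing Policy Optimization
> 0. Start from $\pi_0$, set $i=0$ and $\mathcal J_0^+=1$
> 1. Execute $\pi_i$ for $M_i$ rollouts
> 2. From these rollouts form an upper confidence bound $U_i$ on the cost of the candidates
> 3. Let $\pi_{i+1}$ minimize $U_i$, report $\mathcal J^+_{i+1}=\min\{1,\min U_i\}$, increase $i$ and return to 1

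The run stops after $T\ge4$ rollouts. It has one integer parameter $B\ge1$, and we set

$$k=\lceil\log_2T\rceil,\qquad L=k^2,\qquad M_i=B\,2^{\lfloor i/k\rfloor},\qquad \alpha_i=B/M_i\le1. \tag{3}$$

The number $\alpha_i$ will weight the Rényi term. Since $\sum_{i<L}M_i\ge T$, at most $L$ batches are started. Let $n\le L$ be the number completed.

**Performance measures.** If rollout $t$ belongs to batch $i(t)$, the *certified regret* is

$$R_T^+(\pi^*)\triangleq\sum_{t=1}^T\big(\mathcal J^+_{i(t)}-\mathcal J(\pi^*)\big).$$

When the certificates are valid, it bounds the ordinary regret, in which $\mathcal J(\pi_i)$ replaces $\mathcal J_i^+$. The *harm* of a run adds up all increases in cost, without offsetting them against gains on other tasks:

$$\mathcal H\triangleq\sum_i\mathbb E_x\big(\mathcal J(\pi_{i+1}|x)-\mathcal J(\pi_i|x)\big)_+ .$$

## 3 A Specific Application: Stochastic Control with Random Goals

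In the control problems of [1], $\xi$ collects the gains of a feedback law and $\tau$ is the closed-loop trajectory. The task $x$ can hold the goal and the obstacle layout. The cost is either a normalized performance measure or the indicator of a collision. In the second case, regret counts expected collisions in excess of those under $\pi^*$.

Suppose that $\pi_0=\mathcal N(\mu_0,\Sigma_0)$ and that $\pi^*=\mathcal N(\mu(x),\Sigma)$ is a gain schedule with $\Sigma\prec\Sigma_0$. Then $\pi^*\le C\pi_0$ with

$$C=\sqrt{|\Sigma_0|/|\Sigma|}\ \sup_x\exp\Big(\tfrac12\|\mu(x)-\mu_0\|^2_{(\Sigma_0-\Sigma)^{-1}}\Big).$$

This can be exponential in the number of gains, as must be expected when the cost has no structure. With $K$ possible decisions and uniform $\pi_0$, every policy has $C\le K$.

**A simple example.** Let $q$ be uniform on two decisions whose estimated costs differ by $\gamma$. A certificate that is linear in $\pi$ is minimized by committing to one of them. The estimated cost plus $\alpha v$ is minimized by giving the worse decision probability $\frac12(1-\gamma/4\alpha)_+$. That decision stays in use until $\gamma\ge4\alpha$, only because hedging lowers the certificate.

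## 4 Regret Bounds for Certificate Minimization

Both updates below produce a distribution $Q_i$ over candidates, with $\pi_{i+1}=\mathbb E_{\pi\sim Q_i}\pi$. In §4.2 it is a point mass. We first reduce the regret to two inequalities about a single update.

### 4.1 Following a comparison policy through the updates

Let $\rho$ be a policy with $\rho\le cq$, let $\pi\ll q$ be a candidate, and let $s>0$. Define

$$u=(1-r/s)_+,\qquad m(x)=\int\rho u,\qquad S_s(\rho,\pi)=\rho(1-u)+m\pi. \tag{4}$$

The policy $S_s(\rho,\pi)$ keeps $\rho$ wherever $r\ge s$. Elsewhere it keeps the fraction $r/s$, and it hands the remaining mass $m\le1$ to $\pi$. Since $1-u\le r/s$,

$$S_s(\rho,\pi)\le(c/s+1)\,\pi. \tag{5}$$

Put $\Delta=\rho-S_s(\rho,\pi)=\rho u-m\pi$. Using $ru=su(1-u)$, and dropping a nonpositive cross term in the last inequality, we have in every task

$$\int\Delta=0,\quad\int|\Delta|\le2m,\quad\int\Delta r=s\!\int\!\rho u(1-u)-mv,\quad\int\frac{\Delta^2}{q}\le c\!\int\!\rho u^2+m^2v. \tag{6}$$

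Fix $\pi^*\le C\pi_0$ and a switching time $j\in\{0,\dots,L-1\}$. Let $s_i^j=1-1/L$ for $i<j$ and $s_i^j=2$ for $i\ge j$. Starting from $\rho_0^j=\pi^*$ and $c_0^j=\max\{3,C\}$, define the *descendants* of $\pi^*$ by

$$\rho_{i+1}^j=\mathbb E_{\pi\sim Q_i}S_{s_i^j}(\rho_i^j,\pi),\qquad c_{i+1}^j=\max\{3,\ c_i^j/s_i^j+1\}, \tag{7}$$

where step $i$ uses $q=\pi_i$. By (5) and induction, $\rho_i^j\le c_i^j\pi_i$. The descendants depend only on $\pi^*$ and the past updates.

**Lemma 1.** *Suppose that for some $\Gamma\ge1$, all $i<n$ and all $j$,*

$$\mathcal J(\rho_{i+1}^j)\le\mathcal J(\rho_i^j)+\frac{c_i^j\,\Gamma}{B}+4\alpha_i I_{\{i\ge j\}}, \tag{8}$$

$$\mathcal J_{i+1}^+\le\mathcal J(\rho_i^j)+6\alpha_i+\frac{\Gamma}{B}\qquad\text{whenever }c_i^j=3. \tag{9}$$

*Then for all $i\le n$,*

$$\mathcal J_i^+-\mathcal J(\pi^*)\le22k\alpha_i+\frac{6L(C+L)\Gamma}{B}, \tag{10}$$

*and $R_T^+(\pi^*)\le22k^3B+6L(C+L)\Gamma T/B$.*

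*Proof.* Let $\bar c=6(C+L)$. For $i\le j$, induction gives

$$c_i^j\le(1-1/L)^{-i}(c_0^j+i)\le4(C+2+L)\le\bar c .$$

For $i\ge j$ we have $c_{i+1}^j-2=\max\{1,(c_i^j-2)/2\}$. Hence $c_i^j\le\bar c$ throughout.

If $i\le k$, then $\alpha_i\ge1/2$ and (10) is trivial. Let $i>k$. A batch has been completed, so $B\le T$, and (10) is again trivial if $\bar c>T$. Otherwise take $j=i-1-k$. Since $\bar c\le2^k$, we have $c_{i-1}^j=3$. Summing (8) over steps $0,\dots,i-2$ and applying (9) at step $i-1$ gives

$$\mathcal J_i^+-\mathcal J(\pi^*)\le\frac{((i-1)\bar c+1)\Gamma}{B}+4k\alpha_j+6\alpha_{i-1}.$$

Now $\alpha_j=2\alpha_{i-1}\le4\alpha_i$ and $k\ge2$, which proves (10). The regret bound follows from $M_i\alpha_i=B$ and the limit of $L$ batches. □

### 4.2 A model-based certificate

Assume an estimator with the following guarantee for some $\Lambda\ge1$. From $M$ rollouts of any policy $q$, it returns a function $\hat f$ with values in $[0,1]$ such that

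$$\mathbb E_x\int q\,(\hat f-f)^2\le\Lambda/M\qquad\text{with probability at least }1-\delta/L. \tag{13}$$

Least squares over a finite class $\mathcal F$ containing $f$ satisfies this with $\Lambda=O(\log(|\mathcal F|L/\delta))$ [15, 24]. With $q=\pi_i$, define

$$U_i(\pi)=\mathbb E_x\Big[\int\pi\hat f+\alpha_iv(x)\Big]+\frac{\Lambda}{4\alpha_iM_i}. \tag{14}$$

Pointwise minimization with a Lagrange multiplier shows that the minimizer over all policies is

$$\pi_{i+1}=\pi_i\,\frac{(\beta(x)-\hat f)_+}{2\alpha_i}, \tag{15}$$

where $\beta(x)$ normalizes the density. Evaluating the number $U_i$ requires the task distribution, but computing (15) does not.

**Proposition 1.** *Assume (13). With probability at least $1-\delta$, the iteration (15) satisfies:*

*(a) $\mathcal J(\pi_i)\le\mathcal J_i^+$ for all $i$;*

*(b) for every $C\ge1$ and every policy $\pi^*\le C\pi_0$,*

$$R_T^+(\pi^*)\le22k^3B+\tfrac32k^4(C+k^2)\frac{\Lambda T}{B};$$

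*(c) $\mathcal H\le k^2\Lambda/(4B)$.*

*Proof.* We work on the event that (13) holds for every completed batch. Fix $i$ and omit it from the notation. Put $e=\hat f-f$ and $E(x)=\int qe^2$, so that $\mathbb E_xE/(4\alpha)\le\Lambda/(4B)$. For any $\pi\ll q$, the Cauchy–Schwarz inequality gives

$$\Big|\int\pi e\Big|\le\sqrt{vE}\le\alpha v+\frac{E}{4\alpha}. \tag{16}$$

This proves (a). It also shows that $U(\rho)\le\mathcal J(\rho)+6\alpha+\Lambda/(2B)$ whenever $\rho\le3q$. Hence (9) holds with $\Gamma=L\Lambda/4$.

To prove (8), let $\pi=\pi_{i+1}$, $\rho=\rho_i^j$, $c=c_i^j$ and $s=s_i^j$. By (15), $\hat f+2\alpha r\ge\beta$ wherever $q>0$, with equality wherever $\pi>0$. Therefore $\int\Delta(\hat f+2\alpha r)\ge0$, and (6) gives

$$-\int\Delta\hat f\le2\alpha\int\Delta r\le2\alpha m(s-v).$$

Also by (6), $\int\Delta^2/q\le m(c+v)\le2cmv$. Thus

$$\int\Delta e\le\sqrt{2cmvE}\le\frac{2\alpha mv}{L}+\frac{LcE}{4\alpha}.$$

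Adding these inequalities and using $v\ge1$,

$$\mathcal J(S_s(\rho,\pi)|x)-\mathcal J(\rho|x)=-\int\Delta f\le2\alpha m\Big(s-1+\frac1L\Big)+\frac{LcE}{4\alpha}.$$

The first term vanishes for $s=1-1/L$ and is at most $4\alpha$ for $s=2$. Averaging over $x$ gives (8) with the same $\Gamma$, and Lemma 1 gives (b).

Finally, comparing the minimizer with $q$ in each task gives $\int(\pi-q)\hat f\le-\alpha(v-1)$. Since $\int(\pi-q)^2/q=v-1$,

$$\mathcal J(\pi|x)-\mathcal J(q|x)\le-\alpha(v-1)+\sqrt{(v-1)E}\le\frac{E}{4\alpha}.$$

Averaging over $x$ and summing over at most $L$ updates proves (c). □

### 4.3 A model-free certificate

We now drop (13). Let $\{\pi^\theta\}$ be any countable library of policies, with positive weights $w_\theta$ summing to one and known finite bounds $\pi^\theta\le C_\theta\pi_0$. The learner maintains the descendants (7) of each library member. A *letter* is a pair $(\theta,j)$, and a random letter equals $(\theta,j)$ with probability $w_\theta/L$.

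**Candidates.** At iteration $i$, let $q=\pi_i$, and let $\rho,c,s$ be the quantities that (7) associates with a given letter. That letter acts on a policy $\pi\le3q$ by

$$\pi\ \mapsto\ \pi^+=\pi+\eta\Delta=(1-\eta m)\pi+\eta\rho u,\qquad\eta=s/c. \tag{17}$$

Since $\eta\le2/3$, the result is a policy. Its ratio satisfies $r^+\le r+su=\max\{r,s\}\le3$.

A *word* $\omega$ consists of a seed and a finite string of letters. The candidate $\pi_\omega$ is obtained by applying the letters to the seed in order. The prior $P_i$ on words is generated as follows.

- With probability $1/2$ the seed is $q$. Otherwise a random letter is drawn, and the seed is its descendant $\rho$ if $c=3$ and is $q$ if $c>3$. The word records which of these draws was made.
- The string has length $l\ge0$ with probability $2^{-l-1}$, and its letters are independent random letters.

This prior is determined before batch $i$ is drawn.

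**Certificate.** Set $\lambda=B/(200L)$ and $\epsilon=\lambda/M_i=\alpha_i/(200L)$. For the rollouts $z_1,\dots,z_{M_i}$ of batch $i$, define

$$\ell_\omega(z)=\epsilon\big(r_\omega(x,\xi)J+\alpha_iv_\omega(x)\big),\qquad H(\omega)=\sum_t\ell_\omega(z_t).$$

The certificate for the mixture $\mathbb E_Q\pi_\omega$ is

$$U_i(Q)=\frac{\mathbb E_QH(\omega)+KL(Q\|P_i)+\log(4L/\delta)}{\lambda}. \tag{18}$$

This is a PAC-Bayesian form of (2), with $b=20k$, no truncation, and the Rényi term averaged over the observed tasks. Its minimizer is the Gibbs distribution $Q_i(\omega)\propto P_i(\omega)e^{-H(\omega)}$. The learner executes $\pi_{i+1}=\mathbb E_{Q_i}\pi_\omega$.

**Proposition 2.** *Let $\Lambda_\theta=\log(4L^2/(\delta w_\theta))$. For any task distribution and any system with costs in $[0,1]$, with probability at least $1-\delta$:*

*(a) $\mathcal J(\pi_i)\le\mathcal J_i^+$ for all $i$;*

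*(b) for every $\theta$,*

$$R_T^+(\pi^\theta)\le22k^3B+3600\,k^4(C_\theta+k^2)\frac{\Lambda_\theta T}{B};$$

*(c) $\mathcal J(\pi_{i+1})\le\mathcal J(\pi_i)+200k^2\log(16L/\delta)/B$ for all $i<n$.*

A union bound over words would be too costly in proving (8), because the words selected by $Q_i$ may be long. The next lemma has no dependence on their length. We write $\langle h\rangle$ for the mean of a function $h$ of one rollout.

**Lemma 2.** *Let $z_1,\dots,z_M$ be i.i.d., and let $Q(\omega)\propto P(\omega)\exp(-\sum_t\ell_\omega(z_t))$ on a countable set, where $0\le\ell_\omega\le a\le1/8$. Let $h_\omega$ be fixed functions with $|h_\omega|\le a$. With probability at least $1-\delta'$,*

$$M\,\mathbb E_Q\big[\langle h_\omega\rangle-4a\langle|h_\omega|\rangle\big]\le\mathbb E_Q\sum_th_\omega(z_t)+\log(1/\delta').$$

*Proof.* Draw $\omega$ from $Q$. Changing one rollout changes $Q(\omega)$ by a factor in $[e^{-2a},e^{2a}]$. By Bayes' rule, the conditional law of $z_t$ given $\omega,z_1,\dots,z_{t-1}$ therefore has a density $\varphi\in[e^{-2a},e^{2a}]$ with respect to the law of one rollout. For $h=h_\omega$, the inequality $e^{-h}\le1-h+h^2$ gives

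$$\langle\varphi e^{-h}\rangle\le1-\langle h\rangle+(e^{2a}-1+ae^{2a})\langle|h|\rangle\le e^{-\langle h\rangle+4a\langle|h|\rangle}.$$

Iterating over $t$ yields

$$\mathbb E\,\mathbb E_Q\exp\Big(M\big[\langle h_\omega\rangle-4a\langle|h_\omega|\rangle\big]-\sum_th_\omega(z_t)\Big)\le1.$$

Apply Jensen's inequality to $\mathbb E_Q$, and then Markov's inequality. □

*Proof of Proposition 2.* Fix $i$, condition on the earlier batches, and omit the index $i$. We use the PAC-Bayes inequality [25] in the following form. If $\mathbb Ee^{G_\omega}\le1$ for each $\omega$, then with probability at least $1-\delta'$ every $Q$ satisfies $\mathbb E_QG_\omega\le KL(Q\|P)+\log(1/\delta')$.

*Validity.* Fix a word with candidate $\pi$. Since $e^{-y}\le1-y+y^2/2$ for $y\ge0$, and since $v\ge1$ and $\alpha\ge\epsilon$,

$$\mathbb E[e^{-\ell_\omega}\mid x]\le e^{-\epsilon\mathcal J(\pi|x)+\epsilon^2v/2-\epsilon\alpha v}\le e^{-\epsilon\mathcal J(\pi|x)-\epsilon^2/8}.$$

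Hoeffding's lemma over $x$ gives $\langle e^{-\ell_\omega}\rangle\le e^{-\epsilon\mathcal J(\pi)}$. Taking $G_\omega=\lambda\mathcal J(\pi_\omega)-H(\omega)$ proves (a), with failure probability $\delta/(4L)$.

*Improvement.* Let $\omega_0$ be the word with seed $q$ and no letters, which has prior mass $1/4$. Write $\ell_\omega-\ell_{\omega_0}=\epsilon X$, where $X=(r-1)J+\alpha(v-1)$, and put $\chi=\mathbb E_x(v-1)$. Because $r,v\le3$, we have

$$|X|\le4,\qquad\langle X\rangle=\mathcal J(\pi)-\mathcal J(q)+\alpha\chi,\qquad\langle X^2\rangle\le6\chi .$$

As $6\epsilon\le\alpha$, it follows that

$$\langle e^{-\epsilon X}\rangle\le1-\epsilon\langle X\rangle+\epsilon^2\langle X^2\rangle\le e^{-\epsilon(\mathcal J(\pi)-\mathcal J(q))}.$$

Hence, with failure probability $\delta/(4L)$,

$$\lambda\big(\mathcal J(\pi_{i+1})-\mathcal J(q)\big)\le\mathbb E_QH+KL(Q\|P)-H(\omega_0)+\log(4L/\delta).$$

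Comparing the minimizer with the point mass at $\omega_0$ gives $\mathbb E_QH+KL(Q\|P)\le H(\omega_0)+\log4$. This proves (c).

*Inequality (8).* Fix a letter $(\theta,j)$ with associated $\rho,c,s,\eta$, and let $\omega^+$ be $\omega$ with this letter appended. The map $\omega\mapsto\omega^+$ is injective and multiplies the prior by $w_\theta/(2L)$. For every batch of data, Jensen's inequality therefore gives

$$\mathbb E_Q[H(\omega)-H(\omega^+)]\le\log\frac{\sum_\omega P(\omega)e^{-H(\omega^+)}}{\sum_\omega P(\omega)e^{-H(\omega)}}\le\log\frac{2L}{w_\theta}. \tag{19}$$

We apply Lemma 2 with $h_\omega=\ell_\omega-\ell_{\omega^+}$ and $a=6\epsilon$. Write $\pi=\pi_\omega$ and $S=S_s(\rho,\pi)$. From (6) and (17),

$$v^+-v\le2\eta\Big[s\!\int\!\rho u(1-u)-mv\Big]+\eta^2\Big[c\!\int\!\rho u^2+m^2v\Big].$$

Since $m^2\le\int\rho u^2$, $v\le3\le c$ and $\eta c=s$, the last term is at most $2\eta s\int\rho u^2$. Thus

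$$v^+-v\le2\eta m(s-v)\le2\eta m(s-1).$$

Moreover, $|v^+-v|\le\int|\pi^+-\pi|(r^++r)\le12\eta m$. With $\bar m=\mathbb E_xm$, we obtain

$$\langle h_\omega\rangle\ge\epsilon\eta\big[\mathcal J(S)-\mathcal J(\rho)+2\alpha(1-s)\bar m\big],\qquad\langle|h_\omega|\rangle\le14\epsilon\eta\bar m .$$

Consequently,

$$M\big[\langle h_\omega\rangle-4a\langle|h_\omega|\rangle\big]\ge\lambda\eta\big[\mathcal J(S)-\mathcal J(\rho)+(2\alpha(1-s)-336\epsilon)\bar m\big].$$

For $s=1-1/L$, the coefficient of $\bar m$ is $400\epsilon-336\epsilon>0$. For $s=2$, it is at least $-4\alpha$. Lemma 2 with $\delta'=\delta w_\theta/(4L^2)$, together with (19), now gives

$$\mathbb E_Q\mathcal J(S)\le\mathcal J(\rho)+4\alpha I_{\{s=2\}}+\frac{2\Lambda_\theta}{\lambda\eta}.$$

The left side is the cost of the next descendant. Since $1/\eta\le4c/3$, inequality (8) holds with $\Gamma=600L\Lambda_\theta$.

*Inequality (9).* If $c=3$, then $\rho$ is the candidate of a word with prior mass $w_\theta/(4L)$. Its importance-weighted costs lie in $[0,3]$. By Hoeffding's lemma, their average is at most $\mathcal J(\rho)+9\epsilon/8+\Lambda_\theta/\lambda$, with failure probability $\delta w_\theta/(4L^2)$. Evaluating (18) at the point mass on this word gives

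$$\mathcal J^+_{i+1}\le\mathcal J(\rho)+4\alpha+3\Lambda_\theta/\lambda,$$

which implies (9) with the same $\Gamma$.

The failure probabilities sum to at most $\delta/L$ per iteration. Lemma 1 completes the proof. □

### 4.4 Resulting rates

Choose $B=\lceil\sqrt{k^3C\Lambda T}\rceil$. Both propositions then give

$$R_T^+=O\big(k^{9/2}\sqrt{C\Lambda T}\big),$$

where in Proposition 2 the comparison is with any library member having $C_\theta\le C$ and $\Lambda_\theta\le\Lambda$. Since $T\le\sum_{i\le n}M_i\le2kM_n$, inequality (10) also shows that the last certificate exceeds the comparison cost by at most $\tilde O(\sqrt{C\Lambda/T})$.

Agarwal et al. [24] show that for $K\ge2$ decisions, $N\ge K$ and $T\ge K\log N$, every algorithm has expected regret $\Omega(\sqrt{KT\log N/\log K})$ on some problem whose mean cost belongs to a known class of at most $N$ functions. Take $\pi_0$ uniform and $\delta=1/T$. For Proposition 2, let the library consist of the greedy policies of these functions, with equal weights. Both upper bounds then match this lower bound up to logarithmic factors.

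## 5 Limits of Certificate Minimization

For $B\ge\sqrt{C\Lambda T}$, Proposition 1 gives regret $\tilde O(B)$ and harm $\tilde O(\Lambda/B)$. We first show that no algorithm has a substantially smaller product of the two in the worst case. All examples have two decisions and uniform $\pi_0$, so $C=2$. Regret is measured against the optimal policy.

**Proposition 3.** *Let $g\ge1$, let $N$ be a positive multiple of 16, and let $T\ge Ng/16$. There is a class of $N^g$ cost functions such that every algorithm starting from $\pi_0$ has, for some member of the class, expected regret at least $Ng/256$ or expected harm at least $1/(16N)$. The algorithm may update after every rollout.*

*Proof.* Tasks are uniform over $g$ groups of size $N$. Each group has one special task, chosen uniformly and independently. Decision 0 always costs $1/2$. Decision 1 costs $0$ on special tasks and $1$ elsewhere. Let $p_t(x)$ be the probability of decision 1 after $t<Ng/16$ rollouts, and let $\bar p_t$ be its average over tasks.

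Fix a group. Couple the run with one in which this group's special task has the ordinary costs. The two runs agree unless that task has been drawn, which has probability at most $1/16$. In the second run, the policy is independent of which task is special. Averaging over groups, the expected value of $p_t$ on a special task is therefore at most $\mathbb E\bar p_t+1/8$.

Suppose $\mathbb E\bar p_t\le1/4$ for some such $t$. Then the expected cost on special tasks has risen from $1/4$ to at least $5/16$. These tasks have total probability $1/N$, so the expected harm is at least $1/(16N)$. Otherwise, each of the first $Ng/16$ rollouts has expected regret at least $\frac12(\frac14-\frac1N)\ge\frac1{16}$. □

Here $\Lambda=\tilde O(g)$, so Proposition 1 attains this trade-off up to logarithmic factors.

Next, schedule (3) keeps $\alpha_iM_i$ constant, so its early certificates are deliberately loose. It is natural to minimize (14) over $\alpha_i$ as well, as [1] does for (2). Since $v\ge1$, this gives $\alpha_i\le\frac12\sqrt{\Lambda/M_i}$. The resulting method is too quick to discard decisions.

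**Proposition 4.** *Consider (15) with arbitrary batch sizes, $M_0\le T$, and $\alpha_0\le\bar\alpha\le1/16$. There is a class of two cost functions such that, for any estimator with values in the class, one of the two gives expected regret at least*

$$\frac{M_0}{4}+\frac{T-M_0}{128\max\{4\bar\alpha M_0,\ \sqrt{M_0}/4\}}.$$

*In particular, if $M_0\ge64\Lambda$ and the first certificate is minimized over $\alpha_0$, the expected regret is $\Omega(T^{2/3}\Lambda^{-1/3})$.*

*Proof.* Put $\gamma=\max\{4\bar\alpha,1/(4\sqrt{M_0})\}\le1/4$. Task 1 has probability $p=1/(32\gamma^2M_0)\le1/2$, and task 0 has the remaining probability. On task 0, decision $\xi\in\{0,1\}$ costs $\xi$. On task 1, the two decisions have Bernoulli costs with means $1/2$ and $1/2\pm\gamma$.

The first batch has expected regret at least $M_0/4$. Its laws under the two signs have KL divergence at most $M_0(p/2)\,16\gamma^2=1/4$. By Pinsker's inequality, for one of the signs the estimator is wrong with probability at least $1/4$. Since $\gamma\ge4\alpha_0$, update (15) then gives the better decision probability zero on task 1, and no later update restores it. Each remaining rollout has regret at least $p\gamma$. For the last claim, take $\bar\alpha=\frac12\sqrt{\Lambda/M_0}$ and minimize over $M_0$. □

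Finally, the library alone cannot serve as the candidate class in §4.3.

**Proposition 5.** *There is a library of two policies, with weights at least $T^{-2}$, for which the following holds. Minimize (18) with the library weights as prior, using any deterministic batch sizes, any $\lambda_i>0$ and any $\alpha_i\ge1/T$. Then on some problem the expected regret is at least $T^{2/3}/64$.*

*Proof.* There is a single task. The library contains the two deterministic decisions, and decision 1 has weight $w=T^{-2}$. The update is

$$\pi_{i+1}(\xi)\propto w_\xi\exp\big(-\lambda_i[\widehat{\mathcal J}_i(\xi)+\alpha_i/\pi_i(\xi)]\big),$$

where $\widehat{\mathcal J}_i$ is the importance sampling estimate. If $\pi_i(1)\le w$, the bracket is at least $\alpha_iT^2$ for decision 1 and at most $2+2\alpha_i\le\alpha_iT^2$ for decision 0. Hence $\pi_{i+1}(1)\le w$. On the event $A=\{\widehat{\mathcal J}_0(1)\ge\widehat{\mathcal J}_0(0)\}$ we have $\pi_1(1)\le w$, so decision 1 keeps probability at most $w$ for the rest of the run.

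If $M_0\ge T^{2/3}/2$, costs $0$ and $1$ already give regret at least $T^{2/3}/4$. Otherwise, give decisions 0 and 1 Bernoulli costs with means $1/2$ and $1/2-\gamma$, where $\gamma=1/(4\sqrt{M_0})$. With equal means, $A$ has probability at least $1/2$ by symmetry. Changing to the stated means costs KL divergence at most $2M_0\gamma^2=1/8$, so $\mathbb P(A)\ge1/4$ by Pinsker's inequality. The expected regret is at least $(T-M_0)\gamma(1-w)/4\ge T^{2/3}/64$. □

With the same library and weights, Proposition 2 gives regret $\tilde O(\sqrt T)$.

## 6 Conclusion

When the initial policy covers a good policy, repeatedly minimizing a suitably tuned Rényi certificate is enough to learn at the minimax rate, up to logarithmic factors. Every updated policy is certified before it is executed. This holds with a regression model and, over an enlarged candidate class, without one.

Several limitations remain. The horizon must be known, the constants and logarithmic factors are large, and the iterates need not stay Gaussian. We have not shown that the model-free minimizer can be computed efficiently. We also treat a single cost, so the corresponding question under a separate certified chance constraint is open.
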